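# The Exact Stepsize Ratios for Gradient-Related Ascent and Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider descent ascent methods whose directions may change arbitrarily between iterations, subject only to bounds on their angles and lengths relative to the partial gradients. Examples are the GRAND framework and the hybrid method DISH of Niu and Wei. We determine exactly which stepsize ratios guarantee convergence on smooth functions that are strongly convex in one variable and strongly concave, concave, or nonconcave in the other. The worst case in each class is one quadratic on $\mathbb R^2\times\mathbb R^2$. Suppose the scaled steps have spectra in $[p_1,p_2]$ and $[q_1,q_2]$, the convexity and concavity moduli are $m_x>0$ and $m_y\in\mathbb R$, and the coupling constant is $\ell$. Then the necessary and sufficient condition is
$$m_x\sqrt{p_1p_2}+\max\{m_y,-\ell^2/m_x\}\sqrt{q_1q_2}>\ell\big(\sqrt{p_2q_2}-\sqrt{p_1q_1}\big).$$
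When it holds, sufficiently small steps give a global sublinear rate, and a linear rate under a Polyak–Łojasiewicz (PL) inequality. When it fails, no common rescaling of the steps guarantees convergence. We also give a closed form for GRAND's original direction conditions, and a threshold for DISH that is sharp on every connected network.

## 1 Introduction

This paper concerns the minimax problem
$$\max_{y\in\mathbb R^{d_y}}\min_{x\in\mathbb R^{d_x}}L(x,y),\tag{1}$$
with $L$ strongly convex in $x$. Lagrangians of consensus and network flow problems have this form. The method DISH [1, 2] lets each agent in a network rescale its primal and dual steps by matrices of its own choosing, and revise that choice at any iteration. Its centralized generalization, GRAND [1], accepts any directions that stay within fixed acute angles of the partial gradients and have comparable lengths.

The known guarantees for these methods require the dual variable to move much more slowly than the primal one. Gradient descent ascent (GDA) has no such restriction on strongly-convex-concave problems, where every stepsize ratio works once the steps are small. This contrast leads to a question:

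*Exactly how much timescale separation is needed for a given amount of freedom in the update directions?*

We answer it with a necessary and sufficient condition. Directions that are consistently rotated away from the gradients can sustain a circular motion on a planar quadratic. We show that this is the only obstruction. If constant rotations and scalings cannot prevent convergence on that quadratic, then no admissible sequence of directions can prevent it on any function in the class, in any dimension, provided the steps are small.

### 1.1 Related Works

**Varying Directions.** The closest results are those of Niu and Wei. They prove convergence of GRAND when the dual-to-primal stepsize ratio is at most a small multiple of $m_x^2/\ell^2$ [1], and of DISH when $q_2/p_1\le m_x^2/60$ [2]. Both conditions are only sufficient. Variable metric splitting methods usually control the accumulated change of the metric [3], which excludes persistent switching. Vasin et al. [4] study GDA with relative gradient errors on strongly monotone problems. Our setting allows separate errors and curvatures in the two variables and does not require monotonicity.

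**Timescale Separation.** Let $\kappa$ be the condition number. Lin, Jin, and Jordan [5] analyze GDA without concavity at a separation of order $\kappa^2$. Li et al. [6] show that order $\kappa$ is necessary and locally sufficient. Seung [7] proves a global result for the GDA flow under a relative convexity condition, and we use his energy function in Lemma 2. If strong convexity is weakened to a PL inequality, GDA can cycle [8] and needs a separation of order $\kappa^2$ [9]. These works do not allow adversarially chosen directions.

**Absolute Stability.** The principle that linear systems are the worst case in a nonlinear class is associated with the conjectures of Aizerman and Kalman, and it is false in general. We prove it for descent ascent. We use forward and backward averages of the trajectory, an idea taken from the multipliers of O'Shea and of Zames and Falb [10]; see [11, 12] for related tools in optimization and games. We encode directions by complex numbers, as in the scaled relative graph of Ryu, Hannah, and Yin [13].

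### 1.2 Contributions

1. We define a margin $\delta$ and prove global rates for GRAND and its alternating version whenever $\delta>0$ (Theorem 1).
2. We show that if $\delta\le0$, GRAND can fail on an explicit quadratic at every scale of the stepsizes (Theorem 2).
3. We express $\delta>0$ in closed form for scaled gradients and for the direction conditions of [1] (Theorems 3 and 4), and deduce a sharp threshold for DISH.

To our knowledge, no exact condition was previously known for these classes of directions.

### 1.3 Notation and Outline

We write $|\cdot|$ for the Euclidean norm. For functions of time, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mathbb R)$, and $H^1$ is the usual Sobolev space. For matrices, $\|\cdot\|$ is the spectral norm. Throughout, $g=\nabla_xL$ and $h=\nabla_yL$.

Section 2 describes the methods. Section 3 gives the convergence criterion, and Section 4 evaluates it. The appendices contain the full proofs.

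## 2 Hybrid Methods and Gain Regions

Given stepsizes $\alpha,\beta>0$, GRAND iterates
$$x^{k+1}=x^k-\alpha s^k,\qquad y^{k+1}=y^k+\beta t^k.\tag{2}$$

Let $u$ and $v\neq0$ lie in a real Hilbert space, and write $u=rv+n$ with $n\perp v$. The *gain* of $(u,v)$ is the complex number $\zeta=r+i|n|/|v|$. Its modulus is $|u|/|v|$, and its argument is the angle between $u$ and $v$.

A *gain region* is a nonempty compact subset of $\{\operatorname{Re}\zeta>0\}$ that is an intersection of closed discs with real centers and closed vertical half-planes. Such a region is convex and symmetric about the real axis. A pair is *$\mathcal G$-admissible* if its gain lies in the region $\mathcal G$, or if both vectors vanish.

**Assumption 1.** There are gain regions $\mathcal G_s,\mathcal G_t$ such that, for every $k$, the pair $(g(x^k,y^k),s^k)$ is $\mathcal G_s$-admissible and the pair $(h(x^k,y^k),t^k)$ is $\mathcal G_t$-admissible. For the alternating version, Alt-GRAND, $h$ is evaluated at $(x^{k+1},y^k)$ instead.

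The gains of the actual steps $\alpha s^k$ and $\beta t^k$ lie in
$$\mathcal Z_x=\mathcal G_s/\alpha,\qquad \mathcal Z_y=\mathcal G_t/\beta.$$

**Example 1 (Scaled gradients).** Let $s^k=P^kg$ and $t^k=Q^kh$ for symmetric matrices with
$$0\prec p_1I\preceq\alpha P^k\preceq p_2I,\qquad 0\prec q_1I\preceq\beta Q^k\preceq q_2I.\tag{3}$$
The step $v=\alpha P^kg$ satisfies $(v-p_1g)^\top(v-p_2g)\le0$. Hence we take $\mathcal Z_x$ to be the disc with diameter $[1/p_2,1/p_1]$, and $\mathcal Z_y$ the disc with diameter $[1/q_2,1/q_1]$.

Conversely, the inequality says that $|v-\frac{p_1+p_2}2g|\le\frac{p_2-p_1}2|g|$. Thus $v=(\frac{p_1+p_2}2I+cH)g$ for a symmetric orthogonal $H$ and some $0\le c\le\frac{p_2-p_1}2$. So every admissible step arises from a matrix satisfying (3).

**Example 2 (The conditions of [1]).** Niu and Wei require
$$|s^k|\ge\sqrt{\gamma_s\Gamma_s}\,|g|,\qquad g^\top s^k\ge|s^k|^2/\Gamma_s,$$
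with $0<\gamma_s\le\Gamma_s$, and the same for $t^k$ with constants $\gamma_t,\Gamma_t$. This corresponds to
$$\mathcal G_s=\{\zeta:\operatorname{Re}\zeta\ge1/\Gamma_s,\ |\zeta|\le1/\sqrt{\gamma_s\Gamma_s}\}.$$
The largest possible angles are $\theta_s=\arccos\sqrt{\gamma_s/\Gamma_s}$ and $\theta_t=\arccos\sqrt{\gamma_t/\Gamma_t}$.

**Example 3 (DISH).** Let $Z$ be a symmetric doubly stochastic consensus matrix of a connected network with $n\ge2$ agents, and let $W=(I-Z)\otimes I_d$. DISH is Example 1 with block diagonal scalings, applied to
$$L(x,y)=\sum_{i=1}^nf_i(x_i)+y^\top Wx+\tfrac\mu2x^\top Wx,\qquad\mu\ge0.$$
Agent $i$ selects the $i$th block of each scaling. Personalized stepsizes are absorbed into the blocks.

## 3 Global Convergence Analysis

### 3.1 Preliminaries

**Assumption 2.** The function $L$ is $C^2$, and there are constants $m_x>0$, $m_y\in\mathbb R$, and $0<\ell\le M$ such that
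$$\nabla^2_{xx}L\succeq m_xI,\qquad\nabla^2_{yy}L\preceq-m_yI,\qquad\|\nabla^2_{xy}L\|\le\ell,\qquad\|\nabla^2L\|\le M.$$
The function $\psi(y)=\min_xL(x,y)$ has a finite supremum $\psi^\star$.

Negative values of $m_y$ cover nonconcave problems. We use the two error measures of [1], $\Delta_x=L-\psi$ and $\Delta_y=\psi^\star-\psi$. Set $\Delta=\Delta_x+\Delta_y$ and $\Delta^k=\Delta(x^k,y^k)$.

The gradient of $\psi$ equals $h$ at the inner minimizer, and it is Lipschitz with constant $\ell_\psi=M+\ell^2/m_x$ [1]. Smoothness and strong convexity therefore give
$$\frac{|g|^2}{2M}\le\Delta_x\le\frac{|g|^2}{2m_x},\qquad|h-\nabla\psi|\le\frac\ell{m_x}|g|,\qquad|\nabla\psi|^2\le2\ell_\psi\Delta_y.\tag{4}$$

For gains $\zeta_x=r_x(1+i\sigma_x)\in\mathcal Z_x$ and $\zeta_y=r_y(1+i\sigma_y)\in\mathcal Z_y$, put $\Lambda=\ell/\sqrt{r_xr_y}$ and
$$F_x(\lambda,\omega)=\frac{m_x}{r_x}-\lambda-\sigma_x\omega,\qquad F_y(\lambda,\omega)=\frac{m_y}{r_y}+\lambda-\sigma_y\omega.$$
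The *margin* is
$$\delta=\min_{\zeta_x\in\mathcal Z_x,\ \zeta_y\in\mathcal Z_y}\ \ \min_{\lambda^2+\omega^2\le\Lambda^2}\ \frac{\max\{F_x(\lambda,\omega),F_y(\lambda,\omega)\}}{\Lambda}.\tag{5}$$

Let $\chi$ and $\eta$ be the maxima of $|\zeta|/\operatorname{Re}\zeta$ and $1/\operatorname{Re}\zeta$, respectively, over $\mathcal Z_x\cup\mathcal Z_y$. The functions $F_x,F_y$ are $\chi$-Lipschitz. Multiplying both stepsizes by $c>0$ multiplies $\eta$ by $c$ and leaves $\delta$ and $\chi$ unchanged. Thus $\eta$ measures the size of the steps, while $\delta$ depends on them only through $\beta/\alpha$.

The letter $C$ denotes constants that depend only on $m_x,m_y,\ell,M,\mathcal G_s,\mathcal G_t$, and $\beta/\alpha$.

### 3.2 Convergence under a Positive Margin

**Theorem 1 (Sufficiency).** *Let Assumptions 1 and 2 hold with $\delta>0$. Set $\epsilon=\min\{\delta,1\}/(4\chi^2)$, and suppose $\eta\le\epsilon^2/(12M)$. Then GRAND and Alt-GRAND satisfy*
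$$\sum_{k=0}^\infty|\nabla L(x^k,y^k)|^2\le\frac{C\Delta^0}\eta.$$
*If also $|\nabla\psi|^2\ge2p_\psi\Delta_y$ everywhere for some $p_\psi>0$, then*
$$\Delta^k\le\frac{C'}\eta\Big(1-\frac\eta{C'}\Big)^k\Delta^0,$$
*where $C'>\eta$ depends on the same quantities as $C$ and on $p_\psi$.*

*Proof Sketch of Theorem 1.* We embed the iterates in a curve defined for all real times. We then show that a curve with too much energy would produce a point in (5) with value below $\delta$. There are four steps.

*Step 1: Preparation.* Admissibility at each instant implies admissibility of the whole trajectory. An arbitrary switching history can therefore be summarized by two complex numbers.

**Lemma 1.** *Let $u,v\in L^2$. If $(u(\tau),v(\tau))$ is $\mathcal G$-admissible for almost every $\tau$, then $(u,v)$ is $\mathcal G$-admissible in $L^2$.*

Let $1/p$ and $1/q$ be the smallest real points of $\mathcal Z_x$ and $\mathcal Z_y$, so that $\eta=\max\{p,q\}$. The following flow supplies the two ends of the curve.

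**Lemma 2.** *If $\delta>0$, every solution of $\dot x=-pg$, $\dot y=qh$ satisfies*
$$\int_0^\infty(p|g|^2+q|h|^2)\,d\tau\le C\Delta(x(0),y(0)).$$

*Step 2: Comparing a Curve with Its Averages.* A locally absolutely continuous curve $(x(\tau),y(\tau))$, $\tau\in\mathbb R$, has *finite energy* if $\dot x,\dot y,g,h\in L^2$. Along such a curve, $L$ has limits $L_\pm$ at $\pm\infty$, and
$$D:=L_+-L_-=\langle g,\dot x\rangle+\langle h,\dot y\rangle.\tag{6}$$
For $\lambda>0$, average $x$ over the future and $y$ over the past:
$$z(\tau)=\int_0^\infty\lambda e^{-\lambda u}x(\tau+u)\,du,\qquad w(\tau)=\int_0^\infty\lambda e^{-\lambda u}y(\tau-u)\,du.$$

**Proposition 1.** *For every finite energy curve and every $\lambda>0$,*
$$\langle g,\dot z\rangle+\frac{m_x}\lambda\|\dot z\|^2+\langle h,\dot w\rangle+\frac{m_y}\lambda\|\dot w\|^2\le D,\tag{7}$$
$$\langle g,\dot z-\dot x\rangle+\frac{m_x}\lambda\|\dot z\|^2\le\frac\ell\lambda\min\big\{\|\dot z\|\|\dot y\|,\ \|\dot x\|\|\dot w\|\big\}.\tag{8}$$

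*Step 3: Bounding the Energy.* We apply these inequalities with a rate $\lambda$ that depends on the curve.

**Proposition 2.** *Suppose $\delta>0$, and consider a finite energy curve. Let $\bar g,\bar h\in L^2$ be such that, almost everywhere, $(\bar g,-\dot x)$ is $\mathcal Z_x$-admissible and $(\bar h,\dot y)$ is $\mathcal Z_y$-admissible. Define*
$$E_x=-\langle\bar g,\dot x\rangle,\qquad E_y=\langle\bar h,\dot y\rangle,$$
$$R=\max\{D,0\}+\|g-\bar g\|\|\dot x\|+\|h-\bar h\|\|\dot y\|.$$
*Then $\max\{E_x,E_y\}\le2R/\epsilon^2$.*

*Step 4: Returning to the Iterates.* We interpolate the iterates linearly and attach the flow of Lemma 2 at both ends. The residual $R$ then consists of an initial cost and a discretization error, and the bound on $\eta$ absorbs the latter. ∎

### 3.3 Failure under a Nonpositive Margin

Put $\bar m_y=\max\{m_y,-\ell^2/m_x\}$ and
$$L_0(x,y)=\frac{m_x}2|x|^2+\ell\,x^\top y-\frac{\bar m_y}2|y|^2,\qquad x,y\in\mathbb R^2.$$
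For this function, $\psi(y)=-\frac12(\bar m_y+\ell^2/m_x)|y|^2$. Hence $L_0$ satisfies the PL inequality, and it satisfies Assumption 2 with $M=\|\nabla^2L_0\|$.

**Theorem 2 (Necessity).** *The following statements are equivalent.*

*(a) The margin satisfies $\delta\le0$.*

*(b) At least one of the following holds:*

- *(i) $m_x/r_x+\bar m_y/r_y\le0$ for some real $r_x\in\mathcal Z_x$ and $r_y\in\mathcal Z_y$;*
- *(ii) $(m_x+i\omega\zeta_x)(\bar m_y+i\omega\zeta_y)+\ell^2=0$ for some $\zeta_x\in\mathcal Z_x$, $\zeta_y\in\mathcal Z_y$, and $\omega>0$.*

*(c) For every $c>0$, GRAND with stepsizes $(c\alpha,c\beta)$ has a run on $L_0$ that satisfies Assumption 1 and $\inf_k|\nabla L_0(x^k,y^k)|>0$.*

**Remark.** Together, the theorems show that a ratio $\beta/\alpha$ admits a convergence guarantee for GRAND if and only if $\delta>0$. The smoothness constant $M$ affects only how small the steps must be. We have not optimized the bound on $\eta$, and we do not claim a better iteration complexity than [1]. The converse is proved for simultaneous updates.

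## 4 Closed-Form Thresholds

### 4.1 Scaled Gradients

**Theorem 3.** *In Example 1, $\delta>0$ if and only if*
$$m_x\sqrt{p_1p_2}+\bar m_y\sqrt{q_1q_2}>\ell\big(\sqrt{p_2q_2}-\sqrt{p_1q_1}\big).\tag{9}$$

**Remark.** Measure the freedom in the scalings by $\varsigma=\sinh\big(\frac14\log\frac{p_2q_2}{p_1q_1}\big)$, which vanishes for GDA. Rearranging (9) gives four cases of interest.

*Strongly concave ($m_y>0$).* Every ratio works exactly when $\ell\varsigma<\sqrt{m_xm_y}$. Otherwise the failing ratios form a compact interval in $(0,\infty)$, and slowing either variable enough restores convergence.

*Concave ($m_y=0$).* The condition is
$$\sqrt{q_2/p_1}-\sqrt{q_1/p_2}<m_x/\ell.$$
It limits the range of the square root of the effective stepsize ratio. The ratio itself can be large if that range is narrow.

*Weakly concave ($m_y=-\ell$, with $\kappa=\ell/m_x\ge1$).* The condition is
$$\sqrt{\frac{p_1p_2}{q_1q_2}}>\Big(\kappa\varsigma+\sqrt{\kappa^2\varsigma^2+\kappa}\Big)^2.$$
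The required separation has order $\kappa+\kappa^2\varsigma^2$. It connects the order $\kappa$ found for GDA [6, 7] with the order $\kappa^2$ used for GRAND [1].

*Nonconcave ($m_y\le-\ell^2/m_x$).* The difference of the two sides of (9), multiplied by $m_x$, is
$$(m_x\sqrt{p_1}-\ell\sqrt{q_2})(m_x\sqrt{p_2}+\ell\sqrt{q_1}).$$
The condition is therefore $q_2/p_1<m_x^2/\ell^2$.

### 4.2 General Gradient-Related Directions

In Example 2, let
$$\theta=\theta_s+\theta_t,\qquad a_x=\alpha m_x\sqrt{\gamma_s\Gamma_s},\qquad a_y=\beta m_y\sqrt{\gamma_t\Gamma_t}.$$
Write $a_+$ and $a_-$ for the larger and the smaller of $a_x,a_y$. Define
$$\varrho(\theta)=\begin{cases}a_+,&\text{if }a_-+a_+\cos\theta\le0,\\[2pt]\sqrt{a_x^2+a_y^2+2a_xa_y\cos\theta}\,\big/\sin\theta,&\text{otherwise,}\end{cases}$$
where the second expression is $+\infty$ at $\theta=0$.

**Theorem 4.** *In Example 2, $\delta>0$ if and only if $\varrho(\theta)>\ell\sqrt{\alpha\beta\Gamma_s\Gamma_t}$. For $m_y=0$, this condition reads*
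$$\frac{\beta\Gamma_t}{\alpha\gamma_s}\,\sin^2\!\big(\min\{\theta_s+\theta_t,\pi/2\}\big)<\frac{m_x^2}{\ell^2}.$$

**Remark.** Since $\varrho\ge a_x$, the bound $\beta\Gamma_t/(\alpha\gamma_s)<m_x^2/\ell^2$ suffices for every $m_y$. The theorems of [1] allow at most $1/30$ of this ratio. On concave problems the improvement is unbounded as the angles shrink. Once the two angles sum to a right angle, concavity alone gives no advantage over the nonconcave case.

### 4.3 Distributed Consensus Problems

**Corollary 1.** *Consider DISH with $C^2$, smooth, $m$-strongly convex local functions and with scalings satisfying (3). If*
$$\|W\|\Big(\sqrt{q_2/p_1}-\sqrt{q_1/p_2}\Big)<m,\tag{10}$$
*then DISH converges linearly for every sequence of scalings, provided $\eta$ obeys the bound in Theorem 1.*

*If (10) fails, $\mu=0$, and $d\ge2$, then on every connected network some initialization and some sequence of scalings satisfying (3) prevent convergence. This happens already for $f_i(x_i)=\frac m2|x_i|^2$.*

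The second statement uses general positive definite local matrices, as DISH permits. Agents restricted to two particular matrices may tolerate more ratios.

## 5 Conclusions

We have characterized the stepsize ratios for which descent ascent converges under arbitrary gradient-related directions. One planar quadratic decides the question for a whole class of nonlinear functions, which yields closed-form thresholds for GRAND and DISH. The largest admissible step sizes and the exact benefit of a penalty $\mu>0$ remain open.

## A Proofs in Section 3

**Proof of Lemma 1.** Each disc or half-plane defining $\mathcal G$ has the form $c_0+c_1\operatorname{Re}\zeta+c_2|\zeta|^2\le0$. In terms of the pair, this is
$$c_0|v|^2+c_1u^\top v+c_2|u|^2\le0,$$
which also holds for the zero pair and is preserved by integration. If $v=0$ almost everywhere, then so is $u$. ∎

**Proof of Lemma 2.** For the gains $1/p$ and $1/q$ we have $\Lambda=\ell\sqrt{pq}$.

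Suppose first that $\vartheta=\Lambda/(pm_x)<1$. By (4), $q|h-\nabla\psi|^2\le\vartheta^2p|g|^2$. Since $\Delta=L-2\psi+\psi^\star$,
$$\dot\Delta=-p|g|^2+q|h-\nabla\psi|^2-q|\nabla\psi|^2\le-(1-\vartheta^2)p|g|^2-q|\nabla\psi|^2.$$
Also $p|g|^2+q|h|^2\le3p|g|^2+2q|\nabla\psi|^2$. The integral is thus at most $3\Delta(x(0),y(0))/(1-\vartheta^2)$.

Otherwise $(\lambda,\omega)=(pm_x,0)$ is feasible in (5) and has $F_x=0$. Since $\delta>0$, it follows that $pm_x+qm_y>0$. Put
$$c=\tfrac12\min\{pm_x,\ pm_x+qm_y\},\qquad\lambda=pm_x-c>0.$$
Following [7], let
$$V=\tfrac12(p|g|^2+q|h|^2)+\lambda(\psi^\star-L).$$
By (4), $V\ge\frac p2|g|^2-\lambda\Delta_x\ge0$ and $V\le C\eta\Delta$. The mixed Hessian terms cancel in $\dot V$, so
$$\dot V\le-(pm_x-\lambda)p|g|^2-(qm_y+\lambda)q|h|^2\le-c(p|g|^2+q|h|^2).$$
Integrate and use $\eta/c\le C$. ∎

**Proof of Proposition 1.** Since $\nabla L$ is Lipschitz, $g$ and $h$ lie in $H^1$ and tend to zero at $\pm\infty$. Adding an $H^1$ function to the curve therefore gives another finite energy curve with the same limits $L_\pm$.

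We have $\dot z=\lambda(z-x)$ and $\dot w=\lambda(y-w)$. With frequency variable $\xi$, these derivatives are obtained from $\dot x$ and $\dot y$ by the Fourier multipliers $\lambda/(\lambda-i\xi)$ and $\lambda/(\lambda+i\xi)$. Thus $z-x$ and $w-y$ lie in $H^1$, and Plancherel's theorem gives
$$\langle\dot x,\dot z\rangle=\|\dot z\|^2,\qquad\langle\dot y,\dot w\rangle=\|\dot w\|^2,\qquad\|\dot z-\dot x\|^2+\|\dot z\|^2=\|\dot x\|^2.\tag{11}$$

The Jacobian of $(g,-h)$ has symmetric part $\operatorname{diag}(\nabla^2_{xx}L,-\nabla^2_{yy}L)$. Consequently,
$$(g(z,w)-g)^\top(z-x)-(h(z,w)-h)^\top(w-y)\ge m_x|z-x|^2+m_y|w-y|^2.$$
Multiply by $\lambda$ and integrate. Applying (6) to the curve $(z,w)$ gives (7).

Now take any $\tilde y$ with $\tilde y-y\in H^1$. Subtracting the identities (6) for the curves $(z,\tilde y)$ and $(x,\tilde y)$ yields
$$\begin{aligned}0&=\langle g(z,\tilde y),\dot z\rangle-\langle g(x,\tilde y),\dot x\rangle+\langle h(z,\tilde y)-h(x,\tilde y),\dot{\tilde y}\rangle\\&\ge\langle g(x,\tilde y),\dot z-\dot x\rangle+\frac{m_x}\lambda\|\dot z\|^2-\frac\ell\lambda\|\dot z\|\|\dot{\tilde y}\|.\end{aligned}$$
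Since $|g(x,\tilde y)-g|\le\ell|\tilde y-y|$, the left side of (8) is at most
$$\ell\Big(\|\dot z-\dot x\|\,\|\tilde y-y\|+\|\dot z\|\,\|\dot{\tilde y}\|/\lambda\Big).\tag{12}$$

The choice $\tilde y=y$ gives the first bound in (8). For the second, let $\tilde y$ be the convolution of $y$ with $\frac\lambda2e^{-\lambda|\tau|}$. Then $\tilde y-y$ and $\dot{\tilde y}$ are obtained from $\dot y$ by the multipliers $i\xi/(\lambda^2+\xi^2)$ and $\lambda^2/(\lambda^2+\xi^2)$. Hence
$$\|\tilde y-y\|^2+\|\dot{\tilde y}\|^2/\lambda^2=\|\dot w\|^2/\lambda^2.$$
By (11) and the Cauchy–Schwarz inequality, (12) is at most $\ell\|\dot x\|\|\dot w\|/\lambda$. ∎

**Proof of Proposition 2.** Suppose $\max\{E_x,E_y\}>2R/\epsilon^2$. Identity (6) gives $E_y\le E_x+R$, and $\epsilon\le1/4$. Therefore
$$R<\epsilon^2E_x,\qquad E_y\le(1+\epsilon^2)E_x.\tag{13}$$
In particular, $\dot x\ne0$.

*Reduction to scalar inequalities.* Let $\zeta_x$ and $\zeta_y$ be the $L^2$ gains of $(\bar g,-\dot x)$ and $(\bar h,\dot y)$. They lie in $\mathcal Z_x$ and $\mathcal Z_y$ by Lemma 1. We use these gains in $F_x$, $F_y$, and $\Lambda$. Then $\sigma_x,\sigma_y\ge0$, $E_x=r_x\|\dot x\|^2$, and $E_y=r_y\|\dot y\|^2$.

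Define $\omega_x(\lambda),\omega_y(\lambda)\ge0$ by
$$\|\dot z\|=\frac{\lambda\|\dot x\|}{\Omega_x},\qquad\|\dot w\|=\frac{\lambda\|\dot y\|}{\Omega_y},\qquad\Omega_x=\sqrt{\lambda^2+\omega_x^2},\qquad\Omega_y=\sqrt{\lambda^2+\omega_y^2}.$$
If $\dot y=0$, take $\omega_y=0$ and any real $\zeta_y\in\mathcal Z_y$. By Plancherel's theorem, $\omega_x$ is continuous in $\lambda$. Put
$$f_x(\lambda)=F_x(\lambda,\omega_x),\qquad f_y(\lambda)=F_y(\lambda,\omega_y),\qquad\Omega=\max\{\Omega_x,\Omega_y\}.$$

By (11), the component of $\dot z$ orthogonal to $\dot x$ has norm $\lambda\omega_x\|\dot x\|/\Omega_x^2$. The component of $\bar g$ orthogonal to $\dot x$ has norm $r_x\sigma_x\|\dot x\|$. The same facts hold for $\dot w$ and $\bar h$ relative to $\dot y$. Thus
$$\langle\bar g,\dot z\rangle\ge\frac{E_x(-\lambda^2-\sigma_x\lambda\omega_x)}{\Omega_x^2},\qquad\langle\bar h,\dot w\rangle\ge\frac{E_y(\lambda^2-\sigma_y\lambda\omega_y)}{\Omega_y^2}.$$
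Replace $g,h$ by $\bar g,\bar h$ in Proposition 1. By (11), the resulting errors are covered by $R$. We obtain, for every $\lambda>0$,
$$\frac{\lambda E_xf_x}{\Omega_x^2}+\frac{\lambda E_yf_y}{\Omega_y^2}\le R,\tag{14}$$
$$\frac{\lambda E_xf_x}{\Omega_x^2}+E_x\le\frac{\Lambda\sqrt{E_xE_y}}\Omega+R.\tag{15}$$

*The value $f_x(\epsilon\Lambda)$ is negative.* Suppose not. Since $f_x$ is continuous and tends to $-\infty$, it vanishes at some $\lambda\ge\epsilon\Lambda$. At this $\lambda$, (13) and (15) give $(1-\epsilon^2)\sqrt{E_x}\le\Lambda\sqrt{E_y}/\Omega$. Hence
$$\Omega\le\frac{\sqrt{1+\epsilon^2}}{1-\epsilon^2}\Lambda\le(1+2\epsilon^2)\Lambda,\qquad\frac{E_y}{\Omega_y^2}\ge\frac{E_x}{2\Lambda^2}.$$
Inequality (14) now gives $f_y\le2\epsilon^2\Lambda^2/\lambda\le2\epsilon\Lambda$.

At the point $(\lambda,\max\{\omega_x,\omega_y\})$, we thus have $F_x\le0$ and $F_y\le2\epsilon\Lambda$. This point has norm $\Omega$, so it is within $2\epsilon^2\Lambda$ of the disc in (5). It follows that
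$$\delta\le2\epsilon+2\chi\epsilon^2<4\chi^2\epsilon\le\delta,$$
a contradiction.

*A bound at the point $(0,\Lambda)$.* Take $\lambda=\epsilon\Lambda$. Since $m_x>0$, we have $f_x\ge-\chi\Omega_x$. Then (13) and (15) imply
$$\omega_x\le\Omega_x\le\frac{\sqrt{1+\epsilon^2}+\chi\epsilon}{1-\epsilon^2}\Lambda\le(1+2\chi\epsilon)\Lambda.$$
Therefore
$$F_x(0,\Lambda)=f_x(\epsilon\Lambda)+\epsilon\Lambda+\sigma_x(\omega_x-\Lambda)\le3\chi^2\epsilon\Lambda.\tag{16}$$

*The same bound for $F_y$.* If $m_y\le0$, then $F_y(0,\Lambda)\le0$.

If $m_y>0$, the map $(g,-h)$ is strongly monotone. Both ends of the curve then converge to the unique saddle point, so $D=0$. Apply the preceding argument to the function $(y,x)\mapsto-L(x,y)$, with $-\bar h,-\bar g$ in place of $\bar g,\bar h$. This exchanges $E_x$ with $E_y$ and $F_x(\lambda,\omega)$ with $F_y(-\lambda,\omega)$, and it preserves $R$, $\Lambda$, $\chi$, and $\delta$. Hence (16) holds for $F_y$ too.

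In both cases, evaluating (5) at $(0,\Lambda)$ gives $\delta\le3\chi^2\epsilon<\delta$. This contradiction proves the proposition. ∎

**Proof of Theorem 1.** Fix $K\ge1$, and build a curve from three pieces.

- On $[0,K]$, interpolate the iterates linearly. On each interval $(k,k+1)$, let $\bar g,\bar h$ be the gradients that appear in Assumption 1 at iteration $k$.
- On $[K,\infty)$, follow the flow of Lemma 2 from $(x^K,y^K)$, and set $(\bar g,\bar h)=(g,h)$.
- At time $\tau\le0$, take the point that this flow reaches from $(x^0,y^0)$ after time $|\tau|$, and set $(\bar g,\bar h)=(-g,-h)$.

By Lemma 2, the curve has finite energy. The admissibility hypotheses of Proposition 2 hold on all three pieces.

Let $J\le C\Delta^0$ be the integral in Lemma 2 for the flow from $(x^0,y^0)$. Then $L_-\ge\psi(y^0)-J$. Also $L_+\le\psi^\star$, because $g\to0$ implies $\Delta_x\to0$. Hence $D\le\Delta^0+J$.

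Put $E=\max\{E_x,E_y\}<\infty$ and $N^2=\|\dot x\|^2+\|\dot y\|^2\le2\eta E$. On $(k,k+1)$, the curve is within one step length of both $(x^k,y^k)$ and $(x^{k+1},y^k)$. For either order of updates, this gives
$$\|g-\bar g\|^2+\|h-\bar h\|^2\le2M^2N^2+\frac{4J}{\min\{p,q\}}.$$
Since $\eta/\min\{p,q\}\le C$, the Cauchy–Schwarz inequality yields
$$R\le C\Delta^0+3M\eta E+C\sqrt{\Delta^0E}.$$
Proposition 2 gives $E\le2R/\epsilon^2$, and by hypothesis $6M\eta/\epsilon^2\le1/2$. Hence $E\le C\Delta^0$.

The gains have modulus at most $C/\eta$, so
$$\|\bar g\|^2+\|\bar h\|^2\le CN^2/\eta^2\le C\Delta^0/\eta.$$
For GRAND, the left side dominates $\sum_{k<K}|\nabla L(x^k,y^k)|^2$. For Alt-GRAND, use in addition
$$\sum_{k<K}|h(x^{k+1},y^k)-h(x^k,y^k)|^2\le M^2N^2\le C\Delta^0/\eta.$$
Letting $K\to\infty$ proves the first claim.

Under the PL inequality, (4) gives $\Delta\le C_1|\nabla L|^2$, with $C_1$ depending on $m_x$, $\ell$, and $p_\psi$. Let $T_k=\sum_{j\ge k}|\nabla L(x^j,y^j)|^2$. The first claim, applied from iteration $k$, gives
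$$T_k\le\frac{C'}\eta(T_k-T_{k+1}),\qquad C'=\max\{CC_1,1/M\}.$$
Thus $T_k\le(1-\eta/C')^kT_0$. The bounds $\Delta^k\le C_1T_k$ and $T_0\le C\Delta^0/\eta$ complete the proof. ∎

**Proof of Theorem 2.** *(a) implies (b).* Choose gains and a feasible point in (5) with $F_x,F_y\le0$. We may replace $\sigma_x,\sigma_y,\omega$ by their absolute values and then increase $\omega$. So we may assume $(\lambda,\omega)=\Lambda(u,v)$ with $v=\sqrt{1-u^2}$.

Put $a=m_x/(r_x\Lambda)>0$ and $b=\bar m_y/(r_y\Lambda)$, and note that $ab\ge-1$. If $a+b\le0$, then (i) holds. Assume $a+b>0$, which forces $b>-1$. On $(-1,1)$, define
$$A(u)=\frac{a-u}{\sqrt{1-u^2}},\qquad B(u)=\frac{b+u}{\sqrt{1-u^2}}.$$
Their derivatives have the signs of $au-1$ and $1+bu$, respectively. We claim that $u\in(-1,1)$ can be chosen so that
$$0\le A(u)\le\sigma_x,\qquad0\le B(u)\le\sigma_y.\tag{17}$$

If $ab=-1$, then $a>1$, so $F_x\le0$ gives $v>0$ and $A(u)\le\sigma_x$. Replace $u$ by $1/a$. This point minimizes $A$, and $B$ vanishes there.

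If $ab>-1$, then $\bar m_y=m_y$. Adding $F_x\le0$ and $F_y\le0$ shows that $v>0$, so both upper bounds in (17) hold. There are three possibilities.

- If $-b\le u\le a$, the lower bounds hold as well.
- If $u<-b$, move $u$ up to $-b$. This decreases $A$, keeps it positive, and makes $B=0$.
- If $u>a$, move $u$ down to $a$. This decreases $B$, keeps it positive, and makes $A=0$.

This proves the claim. By convexity and symmetry of the regions,
$$\zeta_x'=r_x(1+iA(u))\in\mathcal Z_x,\qquad\zeta_y'=r_y(1+iB(u))\in\mathcal Z_y.$$
With $v=\sqrt{1-u^2}$ and $\omega=\Lambda v$,
$$m_x+i\omega\zeta_x'=r_x\Lambda(u+iv),\qquad\bar m_y+i\omega\zeta_y'=r_y\Lambda(-u+iv).$$
Their product is $-\ell^2$, which is (ii).

*(b) implies (c).* Statement (b) is invariant under a common rescaling of the stepsizes, so we take $c=1$. Identify $\mathbb R^2$ with $\mathbb C$. Use the admissible steps $-g/\zeta_x$ and $h/\zeta_y$, with the gains supplied by (i) or (ii). The iteration matrix is $I+G$, where
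$$G=\begin{pmatrix}-m_x/\zeta_x&-\ell/\zeta_x\\\ell/\zeta_y&-\bar m_y/\zeta_y\end{pmatrix}.$$

In case (ii), $i\omega$ is an eigenvalue of $G$. In case (i), $G$ is real and nonzero, with nonnegative trace and determinant. It therefore either has a nonzero eigenvalue with nonnegative real part, or satisfies $G^2=0$.

If $\nu\ne0$ is an eigenvalue with $\operatorname{Re}\nu\ge0$, then $|1+\nu|>1$. Starting at a corresponding eigenvector, the gradient grows geometrically. If $G^2=0$, start outside $\ker G$. The steps, and hence the gradient, are then constant and nonzero.

*(c) implies (a).* If $\delta>0$, Theorem 1 applied to $L_0$ contradicts (c) for small $c$. ∎

## B Proofs in Section 4

**Proof of Theorem 3.** We evaluate statement (b) of Theorem 2. Multiply $\zeta_x,m_x$ by $\sqrt{p_1p_2}$, multiply $\zeta_y,\bar m_y$ by $\sqrt{q_1q_2}$, and multiply $\ell$ by $(p_1p_2q_1q_2)^{1/4}$. This preserves (i) and (ii).

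The two discs now have diameters $[e^{-a},e^a]$ and $[e^{-b},e^b]$, where $e^{2a}=p_2/p_1$ and $e^{2b}=q_2/q_1$. Set
$$S=m_x+\bar m_y,\qquad T=2\ell\sinh\frac{a+b}2,\qquad\Pi=\ell^2+m_x\bar m_y\ge0.$$
Inequality (9) becomes $S>T$.

Condition (i) says that $\bar m_y<0$ and $m_x/|\bar m_y|\le e^{a+b}$. Equivalently,
$$\bar m_y<0\quad\text{and}\quad S\le T\sqrt{m_x|\bar m_y|}\,/\ell.\tag{18}$$

For fixed $\omega>0$, the equation in (ii) is $(\omega\zeta_x-im_x)(\omega\zeta_y-i\bar m_y)=\ell^2$. The two factors range over discs with centers and radii
$$c_1=\omega\cosh a-im_x,\quad\rho_1=\omega\sinh a,\qquad c_2=\omega\cosh b-i\bar m_y,\quad\rho_2=\omega\sinh b.$$
Put $n_j=|c_j|^2-\rho_j^2$, so that $n_1=\omega^2+m_x^2$ and $n_2=\omega^2+\bar m_y^2>0$.

The map $\zeta\mapsto\ell^2/\zeta$ sends the second disc to the disc with center $\ell^2\overline{c_2}/n_2$ and radius $\ell^2\rho_2/n_2$. This image meets the first disc exactly when
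$$n_1n_2+\ell^4\le2\ell^2\big(\operatorname{Re}(c_1c_2)+\rho_1\rho_2\big)=2\ell^2\big(\omega^2\cosh(a+b)-m_x\bar m_y\big).$$
After rearrangement, this is
$$(\omega^2-\Pi)^2+\omega^2(S^2-T^2)\le0.\tag{19}$$

Each of (18) and (19) implies $S\le T$. Conversely, let $S\le T$. If $S\le0$ or $\Pi=0$, then (18) holds. Otherwise (19) holds at $\omega=\sqrt\Pi$. Thus $\delta\le0$ if and only if $S\le T$. ∎

**Proof of Theorem 4.** We have $\delta\le0$ exactly when, for some gains, the set $\{F_x\le0,\ F_y\le0\}$ meets the disc of radius $\Lambda$. We may take $\sigma_x,\sigma_y,\omega\ge0$ and increase $\sigma_x,\sigma_y$ with $r_x,r_y$ fixed. It therefore suffices to consider the boundary arcs
$$\zeta_x=\frac{e^{i\theta_1}}{\alpha\sqrt{\gamma_s\Gamma_s}},\qquad\zeta_y=\frac{e^{i\theta_2}}{\beta\sqrt{\gamma_t\Gamma_t}},\qquad0\le\theta_1\le\theta_s,\quad0\le\theta_2\le\theta_t.$$
For these gains, the set is given by
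$$\lambda\cos\theta_1+\omega\sin\theta_1\ge a_x,\qquad-\lambda\cos\theta_2+\omega\sin\theta_2\ge a_y.$$

Let $\phi=\theta_1+\theta_2\in[0,\pi)$. By quadratic programming duality, the squared distance of this set from the origin is
$$\sup_{c_1,c_2\ge0}\big\{2c_1a_++2c_2a_--c_1^2-c_2^2+2c_1c_2\cos\phi\big\},\tag{20}$$
with value $+\infty$ if the set is empty.

If $a_-+a_+\cos\phi\le0$, the supremum is attained at $(a_+,0)$. Otherwise it is infinite for $\phi=0$, and for $\phi>0$ it is attained at the positive vector
$$\big(a_++a_-\cos\phi,\ a_-+a_+\cos\phi\big)\big/\sin^2\phi.$$
In all cases, (20) equals $\varrho(\phi)^2$.

Expression (20) is nonincreasing in $\phi$, while $\Lambda$ increases with $\theta_1$ and $\theta_2$. Hence the corner $(\theta_s,\theta_t)$ decides the question. At that corner, $\Lambda=\ell\sqrt{\alpha\beta\Gamma_s\Gamma_t}$.

For $m_y=0$, we have $\varrho(\theta)=a_x/\sin(\min\{\theta,\pi/2\})$, which gives the stated form. ∎

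**Proof of Corollary 1.** The Lagrangian in Example 3 satisfies Assumption 2 with $m_x=m$, $m_y=0$, and $\ell=\|W\|$. Its dual function is a strongly concave function composed with a linear map, so it attains its maximum and satisfies a PL inequality [1, Section 4]. Theorems 1 and 3 give the first statement.

For the second, let $e$ be a unit eigenvector of $I-Z$ with eigenvalue $\|W\|$, and identify $\mathbb R^2$ with a coordinate plane of $\mathbb R^d$. For $x=e\otimes\hat x$ and $y=e\otimes\hat y$ with $\hat x,\hat y\in\mathbb R^2$, the partial gradients are
$$e\otimes(m\hat x+\ell\hat y)\qquad\text{and}\qquad e\otimes\ell\hat x.$$
These correspond to the partial gradients of $L_0$.

Theorems 2 and 3 supply a run on $L_0$ whose gradient stays away from zero. By Example 1, this run is generated by symmetric $2\times2$ matrices satisfying (3). Extend them to $\mathbb R^d$ by admissible multiples of the identity, and let every agent use these same matrices. DISH then reproduces the nonconvergent run. ∎
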